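\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist{nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\begin{document}
\title{The Worst-Case Time to Polarization\\ in the Affine Boomerang Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the affine boomerang model of Cisneros-Velarde, Chan and Bullo, two antagonistic factions are driven to opposite ends of the opinion interval. How long this takes was left open. We show that, when edges are selected uniformly and self-weights are bounded away from $0$ and $1$, the worst-case expected time for $n$ agents to polarize within a fixed tolerance is $\exp(\Theta(n^3/\log n))$. The lower bound comes from an explicit structurally balanced network in which each faction is a path, and it holds with overwhelming probability from an open set of initial opinions. The upper bound holds for every connected network with two internally connected factions and for every initial condition except one fixed point. We also show that the shortest polarizing sequence of interactions has worst-case length $\Theta(n^3)$.
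\end{abstract}

\section{Introduction}

A recurring conclusion in opinion dynamics over signed graphs is that structural balance leads to polarization. In the linear model of Altafini~\cite{Alt}, reversing the opinions of one faction turns the dynamics into a consensus process, and convergence is exponentially fast~\cite{Liu}. Models in which enemies repel each other inside a bounded interval are nonlinear. For such a model, Shi et al.~\cite{Shi} proved almost sure clustering at the endpoints on balanced networks when the repulsion is strong enough; see also the survey~\cite{SAB}.

Cisneros-Velarde, Chan and Bullo~\cite{CCB} introduced the \emph{affine boomerang model}. When two friends meet, they move toward each other. When two enemies meet, each moves toward the extreme on her own side. The main theorem of~\cite{CCB} says that a network with two internally connected factions polarizes with probability one. Its proof exhibits a favorable finite sequence of edges and waits for that sequence to occur. The paper closes by asking for an analysis of the transient time, and we know of no earlier worst-case bound for it.

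In this paper, we show that the polarization theorem admits no polynomial or even exponential time bound. We construct a network with $n$ agents that, under uniform edge selection and from suitable initial opinions, stays unpolarized for $\exp(\Omega(n^3/\log n))$ steps. This holds for every fixed common self-weight in $(0,1)$. The factions are two parallel paths, and the two ends of the network start with opposite orientations. Every hostile pair consists of an exposed agent and a sheltered one. The pair reverses only when the exposed agent is closer to the new extreme than the sheltered agent is to the old one. We show that this is very unlikely: the first distance stays at least of order $1/n$, and the second at most of order $1/n^2$.

Our second contribution is that the example is extremal, including the logarithm. Under uniform selection, with possibly different self-weights bounded away from $0$ and $1$, every two-faction network polarizes in expected time $\exp(O(n^3/\log n))$ from every state but one fixed point. Waiting for one favorable sequence cannot prove this. We show that the shortest such sequence has worst-case length $\Theta(n^3)$, so that method gives only $\exp(O(n^3\log n))$.

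Finally, we relate our methods to earlier work. Convergence times exponential in $n$ are known for some models with binary opinions, for example discordant voting~\cite{CDFR}. The larger exponent here comes from the cost of transporting a real-valued quantity along a path. Moving a constant mass a distance $\ell$ by toppling moves takes order $\ell^3$ moves, as shown by Paterson et al.~\cite{PPTWZ} for the overhang problem; Florescu, Peres and R\'acz~\cite{FPR} treat other graphs. Our Lemma~\ref{escape} adapts their idea of comparing a moment with an energy and turns it into a large deviation bound. We also use the time-reversed averaging process of H\"aggstr\"om~\cite{Hag}. For self-weights at least $1/2$, the first inequality of Lemma~\ref{trail} follows from his Theorem~2.3. The change of variables~\eqref{gauge} is that of~\cite{Alt}, and the final restarting argument is that of~\cite{CCB}.

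\section{The model}

Let $G$ be a simple undirected graph with $n\ge3$ vertices and $m$ edges, each positive or negative. Let $G_+$ be the spanning subgraph of positive edges. Logarithms are natural.

\begin{definition}[Two-faction network]
$G$ is a \emph{two-faction network} if it is connected, $G_+$ has exactly two components $F_1$ and $F_2$, and each negative edge joins $F_1$ to $F_2$.
\end{definition}

This is the $2$-sign arrangement property of~\cite{CCB}. We normalize the opinion interval to $[0,1]$.

\begin{definition}[Affine boomerang model~\cite{CCB}]
Agent $i$ has an opinion $x_i\in[0,1]$ and a self-weight $a_i\in(0,1)$. At each step one edge $\{i,j\}$ is drawn, independently of the past. Its endpoints update simultaneously, $i$ according to
\[
x_i(t+1)=a_ix_i(t)+(1-a_i)\cdot
\begin{cases}
x_j(t),&\text{if the edge is positive},\\
0,&\text{if it is negative and }x_i(t)<x_j(t),\\
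1,&\text{if it is negative and }x_i(t)\ge x_j(t),
\end{cases}
\]
and $j$ symmetrically. Selection is \emph{uniform} if each edge has probability $1/m$.
\end{definition}

\begin{definition}[Polarization time]
For $\epsilon\in(0,1/2)$, a state is \emph{$\epsilon$-polarized} if all opinions in one faction are at most $\epsilon$ and all opinions in the other are at least $1-\epsilon$. The first step at which this holds is $T_\epsilon$.
\end{definition}

\begin{remark}\label{ones}
Because of the rule for ties, the all-ones vector $\one$ is a fixed point. It must be excluded from any polarization statement, including~\cite[Theorem 3.1]{CCB}. It cannot be reached from another state, since $x_i(t)<1$ implies $x_i(t+1)<1$.
\end{remark}

We work in the coordinates
\begin{equation}\label{gauge}
y_i=x_i\quad(i\in F_1),\qquad y_i=1-x_i\quad(i\in F_2).
\end{equation}
Positive edges act on $y$ as they do on $x$. A negative edge $\{i,j\}$ moves both $y_i$ and $y_j$ toward $1$ if $y_i+y_j>1$, and both toward $0$ if $y_i+y_j<1$. A state is $\epsilon$-polarized when all $y_i\le\epsilon$ or all $y_i\ge1-\epsilon$.

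\begin{definition}[The network $G_n$]
Let $n\ge10$ and $L=\lfloor n/10\rfloor$. The factions of $G_n$ are two positive paths with $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ vertices. Each is divided into five consecutive segments, of the following sizes:
\[
\underbrace{\text{left back}}_{L}\ \big|\ \underbrace{\text{left front}}_{L}\ \big|\ \underbrace{\text{middle}}_{\ge L}\ \big|\ \underbrace{\text{right front}}_{L}\ \big|\ \underbrace{\text{right back}}_{L}.
\]
A negative edge joins every left front vertex of either path to every left back vertex of the other path, and likewise on the right. The state $x^*$ has $y=1$ on the left half of each path (rounded down) and $y=0$ on the rest.
\end{definition}

\section{Model analysis}

Fix $\alpha\in(0,1/2]$. All self-weights lie in $[\alpha,1-\alpha]$. All constants, including those in $O$, $\Omega$ and $\Theta$, depend only on $\alpha$, and $n$ is sufficiently large in terms of $\alpha$.

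\subsection{Worst-case polarization time}

\begin{theorem}[Worst-case polarization time]\label{main}
There are $c,C>0$ such that, under uniform selection, the following hold for all large $n$ and all $\epsilon\in(0,1/2)$.
\begin{enumerate}[label=(\roman*)]
\item Lower bound: on $G_n$, if all agents have the same self-weight $a$ and $\|x(0)-x^*\|_\infty\le n^{-2}$, then
\[
\prob\big[T_\epsilon\le e^{cn^3/\log n}\big]\le e^{-cn^3/\log n}.
\]
\item Upper bound: on every two-faction network with $n$ agents, and for every $x(0)\ne\one$,
\[
\E[T_\epsilon]\le e^{Cn^3/\log n}+Cn^4\log(1/\epsilon).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
We need two lemmas, proved in the appendix, about a distribution of mass $\mu$ on an interval of integers. An \emph{exchange} on $\{i,i+1\}$ replaces $(\mu_i,\mu_{i+1})$ by
\[
\big(a\mu_i+(1-a)\mu_{i+1},\ (1-a)\mu_i+a\mu_{i+1}\big).
\]
A \emph{hit} at $i$ replaces $\mu_i$ by $a\mu_i$.

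\begin{lemma}[Mass leaves a trail]\label{trail}
Start with unit mass at $v$. After any finite sequence of exchanges and of removals of mass at the left endpoint of the interval,
\[
\mu_p\le\frac1{\alpha|p-v|}\quad(p\ne v),\qquad\text{and}\qquad\sum_{i\ge v}\mu_i\ge\alpha\max_i\mu_i .
\]
The first inequality also holds if mass may be removed anywhere.
\end{lemma}

\begin{lemma}[Cost of escape]\label{escape}
Start with unit mass at the center of $[v-2\ell,v+2\ell]$, where $\ell\ge1$. Mass that reaches an endpoint is removed and is said to \emph{escape}.
\begin{enumerate}[label=(\alph*)]
\item After fewer than $\alpha^2\ell^3/8$ exchanges and no hits, the escaped mass is less than $1/2$.
\item Suppose that exchanges occur at rate $1$ on each edge and hits at rate $L\ge16/\alpha^2$ at each interior site, as independent Poisson processes. Then the escaped mass ever exceeds $3/4$ with probability at most $L^{-\alpha^2\ell^3/16}$.
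\end{enumerate}
\end{lemma}

Call a state of $G_n$ \emph{split} if $y_i+y_j>1$ on all left negative edges and $y_i+y_j<1$ on all right negative edges. A split state is not $\epsilon$-polarized. In the \emph{frozen dynamics}, left negative edges always move their endpoints toward $y=1$, right negative edges always move them toward $y=0$, and positive edges act as usual. In a split state the model and the frozen dynamics make the same update. Let $\hat y$ be the frozen dynamics started from $x^*$.

Give each edge an independent rate-one Poisson clock on $\mathbb R$, and update the edge at each ring after time $0$. The successive edges are independent and uniform. Consider one path. Number its sites so that the right front is $[1,L]$ and the right back is $[L+1,2L]$, and call $[1,2L]$ the \emph{zone}. The sites of $[1-L,0]$ have no negative edges. Say that a site is \emph{hit} when one of its negative edges rings. No negative edge has both endpoints on this path, so the sites of the zone are hit independently, each at rate $L$.

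Call an event \emph{negligible} if its probability is at most $\exp(-\Omega(n^3/\log n))$. We claim that, uniformly in the time $t\ge0$, outside a negligible event,
\begin{equation}\label{claim}
\hat y_u(t)\le1-\frac{\alpha^4}{2n}\quad(1\le u\le L),\qquad
\hat y_v(t)\le n^{-2}\quad(L<v\le2L).
\end{equation}

\step{Step 1: the backward walk.}
Given the clocks, run a walk backward in time from site $v$ at time $t$. At a ring of an incident positive edge, it crosses that edge with probability $1-a$. At a hit of its site, it stops with probability $1-a$, and then collects $0$ on the right and $1$ on the left. If it reaches time $0$, it collects the initial value of its site. By induction on the rings, $\hat y_v(t)$ is the expected amount collected. The distribution of the unstopped walk evolves by exchanges and hits. When we bound the probability that the walk leaves a set, we may let it continue into negative times.

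Let $\delta=3(\log L)/L$. A time interval of length $\delta$ is \emph{clean} if, during it, each site of the zone is hit at least once and sees at most two rings of positive edges. An interval fails to be clean with probability at most $2L(L^{-3}+(2\delta)^3)\le1/2$. A walk that is in the zone at the later end of a clean interval stops there during the interval with probability at least $a^2(1-a)\ge\alpha^3$.

Put $\ell_0=\lfloor L/2\rfloor$ and $\tau=\alpha^2\ell_0^3/(16n)=\Theta(n^2)$. Outside a negligible event:
\begin{enumerate}[label=(E\arabic*)]
\item each interval $[t-k\tau,t-(k-1)\tau]$, $1\le k\le n$, contains a clean interval;
\item the positive edges of the path ring fewer than $\alpha^2\ell_0^3/8$ times in $[t-\tau,t]$.
\end{enumerate}
Indeed, (E1) fails with probability at most $n2^{-\lfloor\tau/\delta\rfloor}$. The count in (E2) is Poisson with mean at most half the threshold, so (E2) fails with probability at most $e^{-\Omega(n^3)}$.

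\step{Step 2: the front.}
Assume (E1) and (E2). There is $s\in[\max(0,t-\tau),t]$ such that $\hat y(s)\le1-\alpha^3$ on the zone: take $s=0$ if $t\le\tau$, and the later end of a clean interval otherwise. Run the walk from $u\in[1,L]$ at time $t$ back to time $s$, ignoring hits and discarding the walk if it reaches $1-L$. Let $\mu$ be its final distribution.

By (E2) and Lemma~\ref{escape}(a) with $\ell=\ell_0$, less than half the mass is discarded. Hence $\max_i\mu_i\ge1/(2n)$, and Lemma~\ref{trail} gives $\sum_{i\ge u}\mu_i\ge\alpha/(2n)$. Now restore the hits. With probability at least $\alpha/(2n)$, the walk either has collected $0$ or is in the zone at time $s$. Thus $1-\hat y_u(t)\ge\alpha^4/(2n)$.

\step{Step 3: the back.}
Let $B=\lceil20\log n\rceil$ and $\ell=\lfloor L/(5B)\rfloor$. Choose $B$ disjoint blocks of $4\ell+1$ consecutive sites in the front. Let $e_j(s)$ be the probability, given the clocks, that the backward walk from the center of block $j$ at time $s$ reaches an endpoint of that block before it stops. For each fixed $s$, Lemma~\ref{escape}(b) gives
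\[
\prob[e_j(s)>3/4]\le p_0:=L^{-\alpha^2\ell^3/16}.
\]

Call block $j$ \emph{bad} if $e_j(s)>3/4$ for some $s\in[t-n\tau,t]$. The function $e_j$ changes only at rings of the block's own clocks, whose total rate is at most $n^2$, and $e_j(s-)$ depends only on rings before $s$. We test $e_j$ at $t$ and just before each such ring. Since $n\tau\le n^3$, the block is bad with probability at most $(1+n^5)p_0$. Different blocks use disjoint sets of clocks. So at least half of the blocks are bad with probability at most
\begin{equation}\label{blocks}
2^B\big((1+n^5)p_0\big)^{B/2}=\exp\big(-\Theta(B\ell^3\log L)\big)=\exp\big(-\Theta(n^3/\log n)\big).
\end{equation}

Suppose that fewer than half are bad and that (E1) holds. A walk from the back collects a nonzero amount only if it leaves the zone. To leave during $[t-n\tau,t]$, it must visit the center of each block in turn and then reach an endpoint of that block. By the strong Markov property of the walk, this has probability at most $(3/4)^{B/2}$. By (E1), the walk stays in the zone without stopping throughout $[t-n\tau,t]$ with probability at most $(1-\alpha^3)^n$. These two bounds sum to less than $n^{-2}$, which proves~\eqref{claim}.

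\step{Step 4: all times.}
Call $\hat y(t)$ \emph{safe} if~\eqref{claim} holds on both paths and its mirror image holds for $1-\hat y$ on the left. By symmetry there is $c>0$ such that $\hat y(t)$ is unsafe with probability at most $p=e^{-3cn^3/\log n}$ for every $t$.

Let $K=\lfloor e^{cn^3/\log n}\rfloor+1$. The expected number of rings in $[0,2K/m]$ that are immediately preceded by an unsafe state is at most $2Kp$. This interval contains fewer than $K$ rings with probability at most $e^{-K/4}$. Hence the states after $0,1,\dots,K-1$ steps are all safe, except with probability at most $2Kp+e^{-K/4}\le e^{-cn^3/\log n}$.

Frozen updates do not expand the maximum norm, so the frozen dynamics from $x(0)$ stays within $n^{-2}$ of $\hat y$. Every negative edge joins a front to a back, and $1-\alpha^4/(2n)+3n^{-2}<1$. Therefore this process is split whenever $\hat y$ is safe. On the event above it coincides with the model, by induction, and $T_\epsilon\ge K$.
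\end{proof}

\begin{proof}[Proof of (ii)]
Write $z=\one-y$ and $\pi_i=1/(1-a_i)\in[1,1/\alpha]$. The \emph{linear update} of a positive edge is the usual one, and it conserves $\sum_i\pi_iz_i$. The linear update of a negative edge $\{i,j\}$ multiplies $z_i$ by $a_i$ and $z_j$ by $a_j$. It agrees with the model when $z_i+z_j<1$. Linear updates preserve the coordinatewise order and do not increase $\max_iz_i$.

An \emph{anchor} is a nonempty set $A$ such that every $i\in A$ has a negative neighbor in $A$ and satisfies $z_i\le\alpha/4$. An anchor meets both factions, so the distance $d(v)$ from $v$ to $A$ in $G_+$ is finite. The next three lemmas are proved in the appendix.

\begin{lemma}[Creating an anchor]\label{start}
From any $x\ne\one$, some sequence of $O(n)$ edges produces an anchor, for a suitable choice of which faction is called $F_1$.
\end{lemma}

\begin{lemma}[Relaxation]\label{relax}
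Let $H$ be a subgraph with $r$ vertices and at most $M$ edges. At each step, independently, apply the linear update of at most one edge of $H$, each edge having probability $1/M$. Let $N\ge2Mr^2/\alpha^2$.
\begin{enumerate}[label=(\alph*)]
\item If every vertex of $H$ is joined by a positive path in $H$ to an endpoint of a negative edge of $H$, then $N$ steps at least halve $\max_{H}\E[z_i]$.
\item If $H$ is connected and has only positive edges, then $N$ steps at least halve $\max_H\E[z_i]-\min_H\E[z_i]$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Steering]\label{steer}
Let $A$ be an anchor and $v$ a vertex. Each of the following can be achieved in the model with $A$ still an anchor at the end.
\begin{enumerate}[label=(\alph*)]
\item Some sequence of $O(d(v)^3\log n+n)$ edges makes $z_v\le1/n$.
\item Some sequence of $O(d(v)^3/\log^2n+n)$ edges makes $z_v\le1-n^{-1/20}$ and increases no coordinate of $z$ in the faction not containing $v$.
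\item Let $R=\{i:d(i)\le j\}$ with $j\ge0$. Suppose that every negative edge meeting $R$ lies inside $A$, and that at most $n^{2/5}$ edges leave $R$. With probability at least $\exp(-O(n^{12/5}\log n))$, a state with $\sum_Rz_i\le1/4$ is reached within $O(n^4\log n)$ steps.
\end{enumerate}
\end{lemma}

We describe one way to polarize and bound its probability from below. First create an anchor $A$. As long as some negative edge is not inside $A$, perform the following \emph{stage}. Among all endpoints of such edges, choose $u$ with $d(u)$ smallest, and let $\{u,v\}$ be such an edge. Put $D=d(v)$, so that $D\ge\max(d(u),1)$. We begin by making $z_u<n^{-1/20}$.

If $d(u)\le n^{9/10}$, call the stage \emph{short} and use Lemma~\ref{steer}(a).

Otherwise call it \emph{long}, and let $J=\lceil n^{4/5}\rceil$. Group the $2J$ levels $d(u)-2J+1,\dots,d(u)$ of the function $d$ into $J$ consecutive pairs. Some pair $j,j+1$ contains at most $n^{1/5}$ vertices, so at most $n^{2/5}$ positive edges leave $R=\{d\le j\}$. Since $j<d(u)$, every negative edge meeting $R$ lies inside $A$. Apply Lemma~\ref{steer}(c).

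Now take the last $\lfloor n^{9/10}\rfloor$ vertices of a shortest positive path from $A$ to $u$. None is in $A$ and at most $2J$ are outside $R$, so the $\pi$-weighted mean of $z$ on them is $O(n^{-1/10})$. Applying Lemma~\ref{relax}(b) to this subpath $O(\log n)$ times gives $\E[z_u]=O(n^{-1/10})$. Hence some particular sequence of $O(n^{27/10}\log n)$ edges makes $z_u<n^{-1/20}$.

In both cases, we next apply Lemma~\ref{steer}(b) to $v$. As $u$ lies in the other faction, we obtain $z_u+z_v<1$. Selecting $\{u,v\}$ a bounded number of times makes $A\cup\{u,v\}$ an anchor, and the stage ends. The anchor grows, so there are at most $n$ stages. After the last one, Lemma~\ref{steer}(c) with $R$ the whole vertex set gives a $1/4$-polarized state.

It remains to count. Consider the stages with $D\ge r$, for an integer $r\ge1$. Their vertices $v$ are at mutual distance at least $r$ in $G_+$, because each joins the anchor before the next is chosen. The balls of radius $\lfloor(r-1)/2\rfloor$ around them are disjoint, and each contains at least $r/2$ vertices. So there are at most $2n/r$ such stages. In other words, the $k$th largest $D$ is at most $2n/k$. It follows that there are at most $2n^{1/10}$ long stages, and that
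\[
\sum_{\text{stages}}D^3=O(n^3),\qquad
\sum_{\text{short stages}}d(u)^3\le n^{9/5}\sum_{\text{stages}}D=O(n^{14/5}\log n).
\]
Apart from the uses of Lemma~\ref{steer}(c), the number of prescribed edges is therefore
\[
O\big(n^3/\log^2n+n^{14/5}\log^2n+n^2\big)=O(n^3/\log^2n).
\]
Each is drawn with conditional probability $1/m\ge n^{-2}$. The uses of Lemma~\ref{steer}(c) contribute a further factor of at least $\exp(-O(n^{5/2}\log n))$.

By the Markov property, from every $x\ne\one$ the model becomes $1/4$-polarized within $n^5$ steps with probability at least $\exp(-O(n^3/\log n))$. By Remark~\ref{ones} we may restart after each failure, so $\E[T_{1/4}]\le\exp(O(n^3/\log n))$.

At time $T_{1/4}$, name the factions so that all $z_i\le1/4$. Every later update is linear. By Lemma~\ref{relax}(a) with $H=G$ and $N=O(n^4)$, after $kN$ more steps $\prob[\max_iz_i>\epsilon]\le n2^{-k}/\epsilon$. The additional expected time is $O(n^4\log(n/\epsilon))$, which completes the proof.
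\end{proof}

The exponent can be read from~\eqref{blocks}. A polynomially small influence must cross about $\log n$ blocks of length about $n/\log n$. A block requires about $(n/\log n)^3$ friendly interactions, and each costs a power of $n$ in probability because hostile interactions are so much more frequent. Part (ii) says that no other two-faction network improves on this by more than a constant in the exponent.

The lower bound also applies to the mean time from random opinions. Independent uniform opinions lie within $n^{-2}$ of $x^*$ with probability $n^{-2n}$. For this initial law and fixed $\epsilon$, we therefore still have $\E[T_\epsilon]=\exp(\Theta(n^3/\log n))$ on $G_n$ with a common self-weight.

\subsection{Shortest polarizing sequences}

The next result is a sharp quantitative counterpart of the finite-time proximity property~\cite[Lemma 3.2]{CCB}.

\begin{theorem}[Shortest polarizing sequences]\label{words}
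On every two-faction network and from every $x(0)\ne\one$, some sequence of $O(n^3)$ edges produces a $1/4$-polarized state. On $G_n$ with a common self-weight and $x(0)=x^*$, every sequence that produces a state that is not split, in particular a polarized state, has length $\Omega(n^3)$.
\end{theorem}

\begin{proof}
Create an anchor $A$ by Lemma~\ref{start}. While some $z_v>1/4$, a positive path from $v$ to $A$ contains an edge with $|z_i-z_j|\ge1/(8n)$. Select this edge, and restore the anchor by the guarding procedure in the proof of Lemma~\ref{steer}. The edge lowers $\sum_k\pi_kz_k^2$ by $(a_i+a_j)(z_i-z_j)^2\ge\alpha/(32n^2)$. Guarding does not raise this sum and adds $O(n)$ edges in total. The sum is initially at most $n/\alpha$, so $O(n^3)$ edges suffice.

For the lower bound, let $\ell=\lfloor L/4\rfloor$ and take a sequence of fewer than $\alpha^2\ell^3/8$ edges. Consider the backward walk from a right front or back vertex, ignoring hits. By Lemma~\ref{escape}(a), with the path extended by unused edges if necessary, it leaves the right half with probability less than $1/2$. So $\hat y<1/2$ at these vertices after every step, and likewise $\hat y>1/2$ at their left counterparts. The frozen dynamics stays split and thus coincides with the model.
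\end{proof}

For arbitrary selection probabilities, all at least $p_{\min}$, Theorem~\ref{words} gives $\E[T_{1/4}]\le p_{\min}^{-O(n^3)}$ when $x(0)\neq\one$. On $G_n$, which has $\Theta(n^2)$ edges, any single polarizing sequence from $x^*$ has probability at most $\exp(-\Omega(n^3\log n))$ under uniform selection. Waiting for one such sequence therefore overestimates the exponent by a factor of order $\log^2n$.

\section{Conclusion}

Under uniform selection and with self-weights bounded away from $0$ and $1$, the worst-case expected polarization time of the affine boomerang model on two-faction networks is $\exp(\Theta(n^3/\log n))$. A useful rate thus requires assumptions beyond structural balance, on the graph or on the initial opinions. Our estimates are asymptotic, and we have not optimized the constants. The example has vertices of degree $\Theta(n)$, and we do not determine the worst case for bounded degrees. We also leave open the worst-case typical time, as opposed to the mean time, from independent random opinions.

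\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{trail}]
Let $\mu^k$ be the distribution after $k$ operations, and let $\mu=\mu^N$. Suppose that $p<v$ and $\mu_p=\lambda>0$, and put $h=\alpha\lambda$. We show that
\begin{equation}\label{eqtrail}
\sum_{i>p}\min(\mu_i,h)\ge h(v-p).
\end{equation}
Define sites backward from $p_N=p$. If operation $k$ is an exchange on an edge containing $p_k$, let $p_{k-1}$ be an endpoint of that edge with the larger mass in $\mu^{k-1}$. Otherwise let $p_{k-1}=p_k$. Then $\mu^k_{p_k}\ge\lambda$ for all $k$, so $p_0=v$. Set
\[
Q_k=hp_k+\sum_{i>p_k}\min(\mu^k_i,h).
\]
A removal does not affect $Q$, since the left endpoint never appears in the sum. An exchange on an edge not containing $p_k$ does not lower $Q$, by concavity. After an exchange on an edge $\{j,j+1\}$ containing $p_k$, both endpoints have mass at least $h$, and hence
\[
Q_k=h(j+1)+\sum_{i>j+1}\min(\mu^k_i,h)\ge Q_{k-1}.
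\]
So $Q_N\ge Q_0=hv$, which is~\eqref{eqtrail}.

For the first inequality, removals anywhere only lower all later masses, so we may omit them. By symmetry we may take $p<v$, and then~\eqref{eqtrail} gives $\alpha\mu_p(v-p)\le1$. For the second, let $p$ carry the largest mass. The case $p\ge v$ is immediate. If $p<v$, the sites strictly between $p$ and $v$ contribute at most $h(v-p-1)$ to~\eqref{eqtrail}, so the sites $i\ge v$ contribute at least $h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{escape}]
Let $h=1/(\alpha\ell)$. By Lemma~\ref{trail}, $\mu_i\le h$ at all times when $|i-v|\ge\ell$. Put $\phi_i=\max(0,|i-v|-\ell)/\ell$. Let $\psi(s)=s^2$ for $0\le s\le h$ and $\psi(s)=2hs-h^2$ for $s\ge h$. This function is convex and increasing, and $\psi(s)\le2hs$. Write $\mu_{\rm esc}$ for the escaped mass and $\mu_{\rm hit}$ for the mass removed by hits, and define
\[
\Psi=\mu_{\rm esc}-\mu_{\rm hit}+\sum_i\phi_i\mu_i+\frac1{8h}\sum_i\psi(\mu_i).
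\]
Initially $\Psi\le1/4$. An escape does not raise $\Psi$, since $\phi=1$ at the endpoints. A hit at $i$ lowers $\Psi$ by at least $\alpha\mu_i$.

Consider an exchange with $\Delta=|\mu_i-\mu_{i+1}|$. If $\phi_i=\phi_{i+1}$, it does not raise $\Psi$, by convexity. Otherwise both masses are at most $h$, and the sum of their squares falls by $2a(1-a)\Delta^2\ge\alpha\Delta^2$. Then $\Psi$ rises by at most
\begin{equation}\label{gain}
\frac\Delta\ell-\frac{\alpha^2\ell}8\Delta^2\le\min\Big(\Delta,\frac2{\alpha^2\ell^3}\Big).
\end{equation}
Without hits $\mu_{\rm esc}\le\Psi$, so~\eqref{gain} proves (a).

For (b), let $\Lambda=\alpha^2\ell^3(\log L)/4$ and $w_i=\min(1,\Lambda\mu_i)$. Charge each edge to an interior endpoint $i$ of largest mass; the two ends of the interval are empty between operations. By~\eqref{gain}, an exchange on this edge multiplies $e^{\Lambda\Psi}$ by at most $e^g$, where $g=\min(\Lambda\mu_i,\frac12\log L)$. We have
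\[
e^g-1\le e^g\min(1,g)\le\sqrt L\,w_i.
\]
A hit at $i$ multiplies $e^{\Lambda\Psi}$ by at most $e^{-\alpha w_i}\le1-\alpha w_i/2$. Each site is charged at most twice, so the drift of $e^{\Lambda\Psi}$ is at most
\[
e^{\Lambda\Psi}\sum_i\big(2\sqrt L-\alpha L/2\big)w_i\le0.
\]
Thus $e^{\Lambda\Psi}$ is a bounded positive supermartingale. If $\mu_{\rm esc}>3/4$, then $\mu_{\rm hit}<1/4$ and $\Psi>1/2$. By the maximal inequality, this ever happens with probability at most $e^{-\Lambda/4}=L^{-\alpha^2\ell^3/16}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{start}]
Fix a negative edge $\{i,j\}$. If $x_i\ne x_j$, let $F_1$ be the faction of the endpoint with the larger opinion. Then $z_i+z_j<1$, and $O(1)$ selections of this edge make $\{i,j\}$ an anchor.

Suppose that $x_i=x_j$ and that $x$ is not constant on one of the factions, say that of $i$. Take a vertex nearest to $i$ in $G_+$ whose opinion differs from $x_i$. Select in order the edges of a shortest positive path from it to $i$. This changes $x_i$ but not $x_j$, and the first case applies.

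In the remaining case all opinions equal a number below $1$. Select $\{i,j\}$ once, which raises both endpoints. Since $n\ge3$, $x$ is now nonconstant on some faction, and one of the earlier cases applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{relax}]
Each linear update is self-adjoint for $\langle f,g\rangle=\sum_H\pi_if_ig_i$. Its eigenvalues other than $1$ are $a_i+a_j-1$ for a positive edge, and $a_i,a_j$ for a negative edge. So the mean update $P$ is self-adjoint with spectrum in $[-1+2\alpha,1]$, and
\[
M\langle f,(I-P)f\rangle=\mathcal D(f):=\sum_{\{i,j\}\text{ positive in }H}(f_i-f_j)^2+\sum_{\{i,j\}\text{ negative in }H}(f_i^2+f_j^2).
\]
On this spectrum $(1-\lambda)\lambda^{2N}\le1/(2\alpha N)$: the left side is at most $1/(2N)$ for $\lambda\ge0$, and at most $2e^{-4\alpha N}$ for $\lambda<0$. Since $\langle f,f\rangle\le r\|f\|_\infty^2/\alpha$,
\[
\mathcal D(P^Nf)\le\frac{Mr}{2\alpha^2N}\|f\|_\infty^2\le\frac{\|f\|_\infty^2}{4r}.
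\]
The Cauchy--Schwarz inequality along a path gives $\|g\|_\infty^2\le r\mathcal D(g)$ in case (a), and $(\max g-\min g)^2\le r\mathcal D(g)$ in case (b). Take $g=P^Nf$, with $f=\E[z]$ in (a) and $f=\E[z]-\min_H\E[z_i]\,\one$ in (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{steer}]
Consider a sequence made of positive edges and of negative edges inside $A$. We \emph{guard} it as follows. Whenever an update leaves some $i\in A$ with $z_i>\alpha/4$, we insert selections of a fixed negative edge from $i$ to a vertex $i'\in A$ until $z_i\le\alpha/4$.

Such an update must be a positive edge with exactly one endpoint in $A$. After it,
\[
z_i+z_{i'}\le(\alpha/4+1-\alpha)+\alpha/4<1.
\]
So the model performs every update of the guarded sequence linearly, and $A$ is an anchor at the end. Insertions only lower $z$. By monotonicity, the final $z$ is at most the result of the unguarded linear updates. Each insertion lowers $\sum_k\pi_kz_k$ by more than $\alpha/4$. This sum starts at most $n/\alpha$ and never rises, so there are at most $4n/\alpha^2$ insertions.

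(a) Let $H$ consist of a shortest positive path from $A$ to $v$, together with a negative edge inside $A$ at its first vertex. Apply Lemma~\ref{relax}(a) $O(\log n)$ times, with $M=d(v)+1$. After $O((d(v)+1)^3\log n)$ random linear updates, $\E[z_v]\le1/n$. Choose a realization with $z_v\le1/n$ and guard it.

(b) We may assume $v\notin A$. Let $s=\lfloor\gamma\log n\rfloor$, with $\gamma>0$ so small that $\frac12(\alpha/4)^s\ge n^{-1/20}$ for large $n$. Take the path from (a) without its first vertex. Divide it into at most $s$ consecutive windows of $w=\lceil d(v)/s\rceil$ vertices, the last possibly shorter. Apply Lemma~\ref{relax}(a) to the first window, the first vertex of the path and its negative edge. After $O(w^3)$ random linear updates, $\E[y_i]\ge1/2$ on the first window.

Suppose that $\E[y_i]\ge h$ on one window, and update only the subpath formed by this window and the next. By monotonicity, we may replace $\E[y]$ by the vector equal to $h$ on the former and $0$ on the latter. Its $\pi$-weighted mean is at least $hw/(w+w/\alpha)\ge\alpha h/2$, and this mean is conserved. By Lemma~\ref{relax}(b), $O(w^3)$ updates reduce its range to at most $\alpha h/4$. Then $\E[y_i]\ge\alpha h/4$ on the next window.

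After all windows, $\E[y_v]\ge n^{-1/20}$, and the number of updates is $O(sw^3)=O(d(v)^3/s^2+s)$. Choose a realization with $y_v\ge n^{-1/20}$ and guard it. The other faction is touched only by linear updates of negative edges, which do not raise $z$.

(c) Let $q\le n^{2/5}$ be the number of edges leaving $R$, and put $M=m-q$. Draw edges uniformly from the other $M$ edges. Those outside $R$ do not affect the coordinates in $R$. Apply Lemma~\ref{relax}(a) to the subgraph induced by $R$. After some number $N=O(Mn^2\log n)$ of draws, the linear updates give $\E[z_i]\le1/(8n)$ on $R$. By Markov's inequality, at least $M^N/2$ sequences of draws give $\sum_Rz_i\le1/4$.

In each of these sequences, guard the subsequence of edges inside $R$. The resulting sequence has length at most $N+4n/\alpha^2$ and achieves the goal in the model. Two different sequences receive the same insertions up to their first difference, so neither guarded sequence is a prefix of the other. The probability that the model begins with one of them is therefore at least
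\[
\tfrac12M^Nm^{-N-4n/\alpha^2}\ge\tfrac12e^{-qN/M}m^{-4n/\alpha^2}\ge\exp\big(-O(n^{12/5}\log n)\big).\qedhere
\]
\end{proof}

\end{document}
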